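\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{Two-layer transformers for parity:\\ causal masks, bounded encodings, and margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that parity is recognized by a completely uniform transformer with 2 layers, one head per layer, and a \emph{bounded} positional encoding, with or without the causal mask. With an encoding of quadratic growth, we get the causal mask and a constant margin at once, which answers a question of Xie et al. In this setting, the best previous constructions had unbounded encodings, and used 4 layers under the mask. We also prove that, at any depth, a constant margin requires an encoding of polynomial growth, and that a bounded encoding under the mask forces a superpolynomially small margin.
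\end{abstract}

\section{Introduction}
Formal languages are a standard tool for measuring what transformers~\cite{vaswani} can express. A much studied test case is the \emph{parity language}, the set of binary words in which the number of 1s is even. Hahn~\cite{hahn} showed that if the input vectors of a softmax transformer are bounded, then flipping one of $n$ input bits moves the output by $O(1/n)$. On parity, the \emph{margin} of such a transformer (the distance of its output from the decision threshold) must therefore tend to zero.

Parity is nevertheless recognizable. Chiang and Cholak~\cite{cc} did it in 2 layers, with a positional encoding that depends on $n$. Kozachinskiy and Steifer~\cite{ks} gave a 3-layer transformer that is \emph{completely uniform}, meaning that nothing in it depends on $n$. It does not work under the causal mask, and comes with no bound on the growth of the encoding. Kozachinskiy, Steifer and Wa\l\k{e}ga~\cite{ksw} obtained the causal mask and a polynomially bounded encoding in 4 layers, and proved that 1 layer is never enough. Recently, Xie et al.~\cite[Theorem 3]{xie} reached 2 single-head layers without the mask, with an encoding of size $O(\log i)$ at position $i$ and margin $\Theta(n^{-2})$. They leave open whether 2 layers, the causal mask and a constant margin can be combined in a completely uniform transformer without layer norm. (A masked 2-layer construction with hard attention and layer norm is known~\cite{cookbook}.)

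In this paper, we give three completely uniform softmax transformers for parity. Each has the optimal number of layers, 2, with one head per layer and no layer norm. The first has margin 1 and an encoding of size $O(i^2)$, and works with and without the mask (Theorem~\ref{thm_margin}). This answers the question of Xie et al.\ and halves the depth of the construction in~\cite{ksw}. The second works without the mask, in exactly the model of~\cite{ks}, and has a bounded encoding (Theorem~\ref{thm_bounded}). Its margin is $\Omega(n^{-3})$, a factor of $n$ below that of~\cite{xie}. The third has a bounded encoding and works under the mask, with margin $n^{-O(n)}$ (Theorem~\ref{thm_causal}).

We then show that the advantages of these transformers cannot be merged, however many layers are allowed. A constant margin requires an encoding of size $n^{\Omega(1)}$ (Theorem~\ref{thm_growth}). This does not follow from Hahn's estimate, whose constant is exponential in the size of the attention scores. With a bounded encoding and the mask, the margin is $n^{-\omega(1)}$ (Theorem~\ref{thm_mask}). Together with Theorem~\ref{thm_bounded}, this separates masked from unmasked attention.

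The exact rates remain open. In particular, we do not know whether the margin in Theorem~\ref{thm_mask} has to be exponentially small.

\section{Preliminaries}
We use the model of~\cite{ks}, with an optional mask. An attention layer of dimension $d$ is specified by matrices $K,Q,O\in\mathbb{R}^{d\times d}$ and a ReLU network $\mathcal N\colon\mathbb{R}^d\to\mathbb{R}^d$. It maps a sequence $f_1,\ldots,f_n\in\mathbb{R}^d$ to the sequence whose $i$-th element is
\[\mathcal N(f_i+Oa_i),\qquad\text{where }\ a_i=\frac{\sum_j e^{\langle Kf_j,Qf_i\rangle}f_j}{\sum_j e^{\langle Kf_j,Qf_i\rangle}}.\]
The sums run over $1\le j\le n$, or over $1\le j\le i$ under the \emph{causal mask}. We call $\langle Kf_j,Qf_i\rangle$ the \emph{score} that $i$ gives to $j$, and we call its exponential the \emph{weight}.

\begin{definition}
A completely uniform transformer with $C$ layers consists of $C$ attention layers of a common dimension $d$ (all masked or all unmasked), a letter embedding $\ell\colon\{0,1\}\to\mathbb{R}^d$, and a positional encoding $p\colon\mathbb N\to\mathbb{R}^d$. On input $x\in\{0,1\}^n$, the layers are applied in turn to the sequence $f_i=\ell(x_i)+p(i)$. The first coordinate of the resulting $i$-th vector is the output $g_i$. The transformer recognizes parity with margin $\mu(n)>0$ if
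\[(-1)^{x_1+\ldots+x_n}\,g_n\ge\mu(n)\qquad\text{for all $n\ge1$ and $x\in\{0,1\}^n$.}\]
\end{definition}

We read the answer at the last position, as in~\cite{ksw,xie}, while~\cite{ks} read it at the first. Without the mask, Theorems~\ref{thm_margin} and~\ref{thm_bounded} produce the answer at every position, so they hold under both conventions.

In our constructions, $f_i$ consists of $x_i$, the constant 1, finitely many functions of $i$, and some spare zero coordinates. Any bilinear form in $f_i$ and $f_j$ can serve as the score. The matrix $O$ writes weighted averages of chosen linear functions of $f_j$ into spare coordinates. We write $z^+=\max\{z,0\}$, and $[\,\cdot\,]$ for the indicator of a condition. All networks that we construct have one hidden layer, as required in~\cite{ksw,xie}. They keep old coordinates by means of $z=z^+-(-z)^+$, and they select between cases by means of
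\[G(t,u)=(t-u)^+-(-t-u)^+,\]
which equals $t$ if $u=0$ and equals $0$ if $u\ge|t|$.

Xie et al.\ ask in addition that the two layers coincide. As in~\cite[Theorem 1]{xie}, this costs only dimension. Take the biases from the constant coordinate, so that $\mathcal N_1(0)=\mathcal N_2(0)=0$. Use block-diagonal $K,Q,O$ on $\mathbb{R}^d\times\mathbb{R}^d$ and the network $(u,v)\mapsto(\mathcal N_2(v),\mathcal N_1(u))$. Applied twice to the sequence $(f_i,0)$, this layer simulates the two original ones.

\section{Constructions}
For an input $x\in\{0,1\}^n$, we denote
\[\Sigma=\sum_{j=1}^n x_j,\qquad D=\sum_{j=1}^n(-1)^jx_j,\qquad \nu=[n\text{ is odd}].\]
We work with $D$ rather than $\Sigma$, because it can be read from the attention weights without an additive term of order $n$.

\begin{lemma}\label{lem_alt}
We have $D\equiv\Sigma\pmod 2$ and $|D|\le\lceil n/2\rceil$. For every $\eps\ge0$,
\[\sum_{j=1}^n(-1)^j(1+\eps)^{x_j}=\eps D-\nu.\]
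\end{lemma}
\begin{proof}
The first two claims are immediate. For the last one, use $(1+\eps)^{x_j}=1+\eps x_j$ and $\sum_{j\le n}(-1)^j=-\nu$.
\end{proof}

\begin{theorem}\label{thm_margin}
There is a 2-layer completely uniform transformer with $\|p(i)\|_\infty=O(i^2)$ that recognizes parity with margin $1$, both with and without the causal mask.
\end{theorem}
\begin{proof}
Uniform attention divides every count by $n$. The plan is to use summable weights instead, so that $D$ gets divided only by a number $Z$ of constant size. This number depends on the input, but the same head also approximates $1/Z$. In the second layer, the common factor $1/Z$ changes the sharpness of the attention by a constant factor and does not move its peak.

Let $\gamma(0)=0$, and for $j\ge1$ let $\gamma(j)=1-\frac1{10j}$ and $c_j=\gamma(j)-\gamma(j-1)$. Then $c_j>0$ and $1/c_j=O(j^2)$. The encoding of position $j$ consists of $\ln c_j$, $(-1)^j/c_j$, $j$, $j^2$ and $(-1)^j$.

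In the first layer, position $j$ receives the score $\ln c_j+x_j\ln 11$. The total weight $Z=\sum_{j\le n} c_j11^{x_j}$ lies between $\gamma(n)$ and $11\gamma(n)$. We average the values $\frac{(-1)^j}{10c_j}$ and $11^{-x_j}=1-\frac{10}{11}x_j$. By Lemma~\ref{lem_alt}, the two averages are
\[R=\frac{D-\nu/10}{Z},\qquad U=\frac{\gamma(n)}{Z}\in\left[\frac1{11},1\right].\]
The network computes $|R|$. Denote $y=|R|/U$ and $k=|D|\le n$. Then
\begin{equation}\label{eq_close}
|y-k|\le\left|\frac RU-D\right|=\frac{|D/n-\nu|}{10\gamma(n)}\le\frac29<\frac14.
\end{equation}

In the second layer, position $j$ receives the score
\[66\,(2j|R|-j^2U)=66Uy^2-66U(j-y)^2,\]
and we compute the average $\theta$ of the values $(-1)^j$. Assume first that $k\ge1$, so that $k$ is one of the positions. For $j\ne k$, inequality \eqref{eq_close} gives
\[(j-y)^2-(k-y)^2=(j-k)^2+2(j-k)(k-y)\ge|j-k|/2.\]
As $66U\ge6$, the weight of $j$ is at most $e^{-3|j-k|}$ times the weight of $k$. These ratios sum to at most $2/(e^3-1)<1/9$. So $k$ has at least $9/10$ of the total weight, and $(-1)^k\theta\ge4/5$.

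To cover $k=0$ as well, we output
\[g=2\theta+132\,(U/2-|R|)^+=2\theta+132\,U\,(1/2-y)^+.\]
If $k\ge1$, then $y>3/4$ and $(-1)^kg\ge8/5$. If $k=0$, then $y<1/4$ and $g\ge-2+132/44=1$. Since $k\equiv\Sigma\pmod2$, the margin is at least $1$.

Without the mask, all positions perform this same computation. The second layer takes nothing from other positions except their encodings. Hence under the mask, each position $i$ performs the computation for the prefix $x_1\ldots x_i$.
\end{proof}

\begin{theorem}\label{thm_bounded}
There is a 2-layer completely uniform transformer with a bounded positional encoding that recognizes parity without the mask, with margin $1/(2000n^3)$.
\end{theorem}
\begin{proof}
Define $D'=D-2$ for even $n$ and $D'=D+x_1$ for odd $n$, so that $D'\equiv\Sigma+\nu x_1\pmod 2$. In the first layer, position $i$ will test whether $D'=\pm(2i-1)$. The second layer will average the tests. This outline comes from~\cite{cc,xie}. Xie et al.\ test a candidate by giving one position a weight equal to it, which takes unbounded scores. We instead divide $D$ by the candidate, using Lemma~\ref{lem_alt} with a small $\eps$.

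Assume for now that $n\ge2$, which implies $|D'|\le2n-1$. Fix a position $i$ and let $\eps=\frac1{100(2i-1)}$. Position $i$ gives to $j$ the score
\[x_j\ln(1+\eps)+[j=1]\ln(1+2\eps).\]
The weights are $w_j=1+\eps x_j$ for $j\ge2$, and
\[w_1=(1+\eps x_1)(1+2\eps)=1+\eps\beta,\qquad \beta=2+x_1+2\eps x_1\in[2,\,3.02].\]
Their sum $Z$ lies in $[n,2n]$. Averaging $[j=1]$, $[j=2]$ and $(-1)^j$, we obtain $w_1/Z$, $w_2/Z$ and $A/Z$, where $A=\eps D-\nu-2\eps(1+\eps x_1)$ by Lemma~\ref{lem_alt}. For $b\in\{0,1\}$ and $\sigma\in\{-1,1\}$, consider the following linear combinations of these averages:
\[E=\frac{w_1-w_2}{Z}\in\left[\frac\eps Z,\frac{4\eps}Z\right],\qquad R_{b,\sigma}=\frac{A+bw_1-\sigma w_1/100}{Z}.\]
The network computes the four numbers
\[h_{b,\sigma}=(10R_{b,\sigma}+E)^+-2(10R_{b,\sigma})^++(10R_{b,\sigma}-E)^+=(E-10|R_{b,\sigma}|)^+,\]
which all lie in $[0,1/n]$. Only those with $b=\nu$ will be used. We have $A+\nu w_1=\eps\,(D'-2\eps x_1(1-\nu))$ and $w_1/100=\eps\,(2i-1+\beta/100)$. Therefore
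\[R_{\nu,\sigma}=\frac\eps Z\,\big(D'-\sigma(2i-1)+\rho\big),\qquad|\rho|\le2\eps+\frac{\beta}{100}<0.06.\]
If $D'=\sigma(2i-1)$, then $h_{\nu,\sigma}\ge0.4\,\eps/Z\ge1/(1000n^3)$. Otherwise $10|R_{\nu,\sigma}|>9\eps/Z>E$, and $h_{\nu,\sigma}=0$.

The second layer has uniform attention. It computes the average $H_b\in[0,2/n]$ of $h_{b,1}+h_{b,-1}$ over all positions, for $b=0,1$. It also computes $\tau(n)$, where $\tau(1)=3$ and $\tau(n)=1/(2000n^3)$ for $n\ge2$. As in~\cite[Lemma 1]{ks}, this is done by averaging the encoding $j\mapsto j\tau(j)-(j-1)\tau(j-1)$, with $\tau(0)=0$. This encoding is bounded, like all the others in this proof. Let $t_b=H_b-\tau(n)$. If $D'$ is odd, then some position has a successful test, and we need a lower bound on $H_\nu$. That position contributes $h_{\nu,\sigma}\ge0.4\,\eps/Z$. Since $\eps\ge1/(200n)$ and $Z\le2n$, this contribution is in fact at least $1/(1000n^2)$, so $H_\nu\ge1/(1000n^3)$. If $D'$ is even, then $H_\nu=0$. Thus
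\begin{equation}\label{eq_t}
-(-1)^{D'}t_\nu\ge\frac1{2000n^3},\qquad |t_0|,|t_1|\le\frac3n.
\end{equation}
This holds for $n=1$ too. In that case $D'=0$ and $E=1$, so $H_b\in[0,2]$ and $t_b\in[-3,-1]$.

It remains to output $-(-1)^{\nu x_1}t_\nu$. The second layer gets $1/n$, $\nu/n$ and $x_1/n$ by averaging $[j=1]$, $-(-1)^j$ and $(x_j+[j=1]-1)^+$, the last of which is prepared by the first network. By \eqref{eq_t}, the required number equals
\[-G\left(t_0,\frac{3\nu}n\right)-G\left(t_1,\frac{3(1-\nu+x_1)}n\right)+G\left(t_1,\frac{3(2-\nu-x_1)}n\right).\qedhere\]
\end{proof}

Under the mask, only the last position sees the whole input, so the tests cannot be spread over the positions. The next construction uses the positions to store the coefficients of polynomials.

\begin{theorem}\label{thm_causal}
There is a 2-layer completely uniform transformer with a bounded positional encoding that recognizes parity with margin $n^{-O(n)}$, both with and without the causal mask.
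\end{theorem}
\begin{proof}
We describe only the computation at position $n$, where any bounded function of $n$ is available from the encoding. From the other positions we use only input bits and encodings, so the mask makes no difference. We first assume that $n\ge4$ and that $x$ is not an all-ones word of odd length.

Define $m\ge1$ by $2^{m+1}\le n<2^{m+2}$. Let $\eta=\eta_m=2^{-3m-8}$ and $\eps=n\eta\le1/(4n^2)$. In the first layer, the score of $j$ is $x_j\ln(1+\eps)$. By Lemma~\ref{lem_alt}, the average of $(-1)^j$ is $a=(\eps D-\nu)/(n+\eps\Sigma)$. Adding a function of $n$ to it, and writing $s=\Sigma/n$, we get
\[t=a+\frac\nu n-\eta\nu\,\frac{n-1}{2n}=\eta y,\qquad\text{where }\ y=\frac{D+\nu s}{1+\eps s}-\nu\,\frac{n-1}{2n}.\]
If $\nu=1$, then $0\le s\le(n-1)/n$ by our assumption. Also, $|D+\nu s|\le n$. Hence
\[|y-D|\le\nu\left|s-\frac{n-1}{2n}\right|+n\eps\le\frac12-\frac1{4n}.\]
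Let $z$ and $k$ be the distances from $y$ and $D$, respectively, to the set $2^m\mathbb Z$. Both lie in $[0,2^{m-1}]$, and
\begin{equation}\label{eq_z}
k\equiv\Sigma\pmod2,\qquad|z-k|\le\frac12-\frac1{4n}.
\end{equation}
Since $|y|\le3\cdot2^m$, the first network can compute $\eta z$ from $t$ and $h=2^{m-1}\eta$ as
\[\eta z=(t+6h)^++2\sum_{r=-5}^5(-1)^r(t-rh)^+.\]

Consider the polynomial
\[P_m(X)=\frac18\prod_{r=1}^{2^{m-1}}\frac{e^{(r-1/2)\eta_m/2^m}-X}{3}.\]
Its roots lie in $[1,2]$. So in each factor the absolute values of the coefficients sum to at most 1, and the coefficients of $P_m$ lie in $[-1,1]$. Substitute $X=e^{\eta z/2^m}\in[1,2]$. By \eqref{eq_z}, exactly $k$ factors are negative, and each factor has absolute value between $\eta/(12n2^m)$ and $1/3$. Thus $(-1)^\Sigma P_m(X)\ge n^{-O(n)}$. To evaluate this polynomial in the second layer, we use the following lemma.

\begin{lemma}\label{lem_poly}
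Let $P_1,P_2,\ldots$ be polynomials with coefficients in $[-1,1]$ and $\deg P_m<2^m$. There are functions $\kappa\colon\mathbb N\to[0,1]$ and $v_0,v_1,v_2\colon\mathbb N\to[-1,1]$ such that for all $m\ge1$, $2^{m+1}\le n<2^{m+2}$ and $q\in\mathbb{R}$,
\[\sum_{j=1}^ne^{q\kappa(j)}\,v_{m\bmod3}(j)=P_m\big(e^{q/2^m}\big).\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_poly}]
Let block $m\ge0$ consist of the positions $j=2^m+r$ with $0\le r<2^m$. For such $j$, set $\kappa(j)=r/2^m$. Note that $4j$ lies in block $m+2$ and that $\kappa(4j)=\kappa(j)$. If $m\ge1$, let $v_{m\bmod3}(j)$ be the coefficient of $X^r$ in $P_m$, and let $v_{m\bmod 3}(4j)$ be its negative. All remaining values are 0. No value is defined twice, since $v_c$ has coefficients in blocks congruent to $c$ modulo 3, and their negatives in blocks congruent to $c+2$.

The sum in the lemma covers blocks $0,\ldots,m$ and a part of block $m+1$. Block $m$ contributes $P_m(e^{q/2^m})$. The contribution of each block $m'\in\{m-3,m-6,\ldots\}$ is cancelled by that of block $m'+2<m$. On the other blocks in the sum, including block $m+1$, the function $v_{m\bmod3}$ is zero.
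\end{proof}

In the second layer, the score of $j$ is $\eta z\cdot\kappa(j)$, so the total weight lies in $[n,2n]$. We compute the averages $\theta_0,\theta_1,\theta_2\in[-1,1]$ of $v_0,v_1,v_2$. Let $\theta=\sum_c G(\theta_c,u_c)$, where the encoding supplies $u_c=0$ if $n\ge4$ and $m\equiv c\pmod3$, and $u_c=1$ otherwise. By Lemma~\ref{lem_poly}, we have $(-1)^\Sigma\theta\ge n^{-O(n)}$ and $|\theta|\le1/(8n)$.

We now treat the excluded inputs. Let the first layer also compute the average of the bits, which is $s'=(1+\eps)\Sigma/(n+\eps\Sigma)$. It equals 1 for $x=1^n$ and is at most $1-1/(2n)$ otherwise. We subtract from $\theta$ the term
\[\left(s'-1+\frac{\nu\cdot[n\ge4]}{4n}\right)^+.\]
This term is zero unless $x=1^n$ with odd $n\ge5$, in which case it is $1/(4n)$. On such an input $|y|<1/2$, so the bound $|\theta|\le1/(8n)$ remains valid, and the output is at most $-1/(8n)$. Finally, for $n\le3$ we set $\eta=\eps=h=0$, so that $s'=\Sigma/n$. Note that $\theta=0$ for these $n$. For $r=1,2,3$, the first network computes a piecewise linear function $\varphi_r(s')\in[-1,1]$ with $\varphi_r(l/r)=(-1)^l$ for $l=0,\ldots,r$. The second network adds $\sum_rG(\varphi_r(s'),[n\ne r])$ to the output.
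\end{proof}

\section{Lower bounds}
In this section, the transformer is fixed and has any number of layers.

\begin{theorem}\label{thm_growth}
Suppose that a completely uniform transformer, masked or not, recognizes parity with margin $\mu(n)\le1$. Let $B(n)=2+\max_{i\le n}\|p(i)\|_\infty$. Then there is $c>0$ such that $B(n)/\mu(n)\ge n^c$ for all large $n$.
\end{theorem}
\begin{proof}
Fix a large $n$ and let $S=B(n)/\mu(n)+\ln n$. We simulate the transformer by a constant-depth circuit of size $\exp(S^{O(1)})$, with NOT gates and unbounded fan-in AND and OR gates. (For hard attention, such a simulation appears in~\cite{hao}.) By H\aa stad's theorem~\cite{hastad}, circuits of a fixed depth $e\ge2$ for parity have size $\exp(\Omega(n^{1/(e-1)}))$. So $S\ge n^{\Omega(1)}$, which gives the theorem. The simulation relies on approximate counting, which goes back to~\cite{stockmeyer,ab}. We include a proof of the version that we need.

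\begin{lemma}\label{lem_count}
For $0<\delta\le1$ and $1\le t\le n$, there is a depth-3 circuit of size $\exp(O(\delta^{-1}\ln^2n))$ that accepts all $n$-bit words with at least $t$ ones and rejects all those with at most $t/(1+\delta)$ ones.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_count}]
Let $r=\lceil\log_{1+\delta}(8n)\rceil$. On a word with $N$ ones, the AND of $r$ independently chosen random input bits is true with probability $(N/n)^r$. Take the OR of $\lceil2n(n/t)^r\rceil$ independent such ANDs. If $N\ge t$, it is false with probability at most $e^{-2n}$. If $N\le t/(1+\delta)$, it is true with probability at most $3n(1+\delta)^{-r}\le3/8$. The AND of $n$ independent such ORs errs on a given word with probability at most $\max\{ne^{-2n},(3/8)^n\}<2^{-n}$. Hence some choice errs on no word. The size is $n^{O(r)}$.
\end{proof}

All vectors in the computation have max-norm $O(S)$, because attention takes averages and the networks are Lipschitz. If all input vectors of a layer move by at most $\xi\le1/S$, then the scores move by $O(S\xi)$, the weights change by factors $1+O(S\xi)$, and the outputs move by $O(S^2\xi)$.

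Let $\delta=S^{-2C-2}$, where $C$ is the number of layers. The circuit approximates each vector by a point of $\delta\mathbb Z^d$ of norm $O(S)$, which we call its \emph{type}. There are $S^{O(1)}$ types, and each position has one indicator wire per type. The initial type of a position depends on one input bit. If position $i$ has type $u$ and attends to $N_v$ positions of type $v$, then its attention average is
\[\frac{\sum_vN_v\,e^{\langle Kv,Qu\rangle}v}{\sum_vN_v\,e^{\langle Kv,Qu\rangle}}.\]
For each $v$, apply Lemma~\ref{lem_count} with all thresholds $t=1,1+\delta,(1+\delta)^2,\ldots$ up to $n$. The largest accepting threshold, or 0 if there is none, is within a factor $1+\delta$ of $N_v$. Replacing the numbers $N_v$ by these estimates moves the average by $O(S\delta)$. We compute the output of the layer from the estimates and round it to get the next type of $i$. This type is a function of $S^{O(1)}$ wires, so its indicators have DNFs of size $\exp(S^{O(1)})$.

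As $n\le e^S$, the whole circuit has depth $O(C)$ and size $\exp(S^{O(1)})$. After $l\le C$ layers the error is $O(S^{2l}\delta)$, which for large $n$ is less than $1/S<\mu(n)$. So the final type of position $n$ determines the parity.
\end{proof}

\begin{theorem}\label{thm_mask}
If a completely uniform transformer with a bounded positional encoding recognizes parity under the causal mask with margin $\mu(n)$, then $\mu(n)=n^{-\omega(1)}$.
\end{theorem}
\begin{proof}
Suppose that for some integer $k\ge2$ we have $\mu(n)\ge n^{1-k}$ for infinitely many $n$. We will find two inputs that differ in one bit, at a constant distance from the end, and that get the same answer. As in the 1-layer lower bound of~\cite{ksw}, we use a theorem of Kane~\cite{kane}: for fixed $\Delta$, a polynomial of degree at most $\Delta$ with no zeros on $\{0,1\}^r$ changes sign on at most an $r^{-1/2}(\log r)^{O(1)}$ fraction of the edges of this cube.

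We say that position $n-t$ has \emph{offset} $t$. For all large $n$, a finite set $X$ of offsets describes the word of length $n$ whose 1s are at these offsets. Number the hidden layers of all the networks by $1,\ldots,H-1$, in the order of evaluation. A \emph{gate} is a ReLU unit at a particular offset, and its \emph{level} is the number of its hidden layer. We regard $g_n$ as the argument of one more gate, of level $H$ and offset $0$.

Let $z_n(X)$ denote the argument of a given gate on input $X$. There are countably many pairs of a gate and a set $X$. By the diagonal argument, there is an infinite set of lengths along which $\mu(n)\ge n^{1-k}$ and each sequence $n^kz_n(X)$ has a limit in $[-\infty,+\infty]$. From now on $n$ tends to infinity along this set, and constants in $O(\cdot)$ may depend on anything except $n$. The \emph{state} $\lambda(X)$ of the gate is 1 if the limit is $+\infty$, and 0 otherwise. In both cases,
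\begin{equation}\label{eq_state}
z_n(X)^+=\lambda(X)\,z_n(X)+O(n^{-k}).
\end{equation}
By the margin assumption, the gate of level $H$ has state 1 exactly when $|X|$ is even. This contradicts the case $h=H$, $T=0$ of the following lemma.

\begin{lemma}\label{lem_edge}
For all integers $0\le h\le H$ and $T\ge0$, there is $M=M_h(T)>T$ with the following property. For every finite set of offsets $W\subseteq(M,\infty)$, there are $Y^0,Y^1\subseteq(T,M]$, differing in exactly one element, such that for every $X\subseteq[0,T]$, every gate of level at most $h$ and offset at most $T$ has the same state on $X\cup Y^0\cup W$ and on $X\cup Y^1\cup W$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_edge}]
We use induction on $h$. For $h=0$ there are no gates, and we take $M=T+1$. Let $h\ge1$, and let $r$ be a number that we choose later, independently of $W$. Set $T_0=T$ and $T_b=M_{h-1}(T_{b-1})$ for $b=1,\ldots,r$. Let $M=T_r$. The offsets up to $M$ are split into blocks $I_0=[0,T]$ and $I_b=(T_{b-1},T_b]$.

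Fix $W$. For $b=r,r-1,\ldots,1$, in this order, obtain $Y^0_b,Y^1_b\subseteq I_b$ from the induction hypothesis, applied to $T_{b-1}$ and the set $Y^0_{b+1}\cup\ldots\cup Y^0_r\cup W$. Now fix $X\subseteq I_0$ and consider the inputs
\[X\cup Y_1^{y_1}\cup\ldots\cup Y_r^{y_r}\cup W,\qquad y\in\{0,1\}^r.\]
Put $y_0=0$. On these inputs, \emph{the state of a gate of level less than $h$ with offset in $I_b$ depends only on $y_b$.} Indeed, by the choice of the sets, we can reset $y_r,y_{r-1},\ldots,y_{b+1}$ to 0, in this order, without changing the state. The bits $y_1,\ldots,y_{b-1}$ are hidden from the gate by the mask.

We claim that every number computed at an offset in $I_b$, up to and including the arguments of the gates of level $h$, has the form
\begin{equation}\label{eq_form}
\alpha(y_b)+\frac{P(y)}n+O(n^{-k}).
\end{equation}
Here the function $\alpha$ and the polynomial $P$ may depend on $n$, but their values on the cube are $O(1)$. Moreover, $\deg P$ is bounded in terms of $k$ and the transformer alone.

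The input vectors have this form with $P=0$, and affine maps preserve it. By \eqref{eq_state}, a gate of level less than $h$ multiplies its argument by a function of $y_b$, up to $O(n^{-k})$. This preserves the form and raises the degree by at most 1.

For attention, we first make a general observation. Let $F_n$ be a function whose derivatives of orders $0,\ldots,k$ are bounded uniformly in $n$ on the relevant domain. Apply it to numbers of the form \eqref{eq_form} that come from blocks $I_b$ and $I_{b'}$ and have degree at most $e$. Taylor expansion around their leading terms gives
\begin{equation}\label{eq_taylor}
\alpha'(y_b,y_{b'})+\frac{P'(y)}n+O(n^{-k}),\qquad\deg P'\le ke+2,
\end{equation}
with bounded $\alpha'$ and $P'$, because every function of two bits is a polynomial of degree at most 2. For $b=b'$, this again has the form \eqref{eq_form}.

Now let position $i$ have its offset in $I_b$. The numerator of $a_i$, divided by $n$, is
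\[\frac1n\sum_{j<n-M}e^{\langle Kf_j,Qf_i\rangle}f_j\;+\;\frac1n\sum_{n-M\le j\le i}e^{\langle Kf_j,Qf_i\rangle}f_j.\]
All vectors are bounded, since the encoding is. Because of the mask, the vectors $f_j$ in the first sum do not depend on $y$. So the first term is a function $F_n(f_i)$ with uniformly bounded derivatives, and it has the form \eqref{eq_form}. The second sum has at most $M+1$ summands. By \eqref{eq_taylor}, each of them is a bounded polynomial of degree at most $ke+2$, up to $O(n^{-k})$. Owing to the factor $1/n$, they are all absorbed into the term $P(y)/n$. The same applies to the denominator of $a_i$ divided by $n$, which is also bounded below by a positive constant. One more use of \eqref{eq_taylor}, with $b=b'$, handles the quotient. None of the degree bounds involves $r$, $M$, $W$ or $X$, so the claim follows.

Thus the argument of a gate of level $h$ and offset at most $T$ equals $\Phi_n(y)+O(n^{-k})$, where $\Phi_n$ is a polynomial of degree at most $\Delta$, and $\Delta$ depends only on $k$ and the transformer. If the state of the gate at $y$ is 1, then $n^k\Phi_n(y)\to+\infty$. Otherwise $n^k\Phi_n(y)$ is bounded from above. So for a large constant $L$ and some large $n$, the polynomial $n^k\Phi_n-L$ is positive where the state is 1 and negative where it is 0.

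We obtain one polynomial for each such gate and each $X\subseteq I_0$. Their number depends only on $T$ and the transformer. By Kane's theorem, we can choose $r$, depending only on this number and on $\Delta$, so that along some edge $\{y,y'\}$ of the cube none of the polynomials changes sign. The states of the gates of lower levels with offsets in $I_0$ do not depend on $y$ at all. Hence $Y^0=\bigcup_bY_b^{y_b}$ and $Y^1=\bigcup_bY_b^{y'_b}$ are as required.
\end{proof}
This completes the proof of Theorem~\ref{thm_mask}.
\end{proof}

\end{document}
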